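# Capacity-Dependent Regret Bounds for MOCA-UCB in Many-to-One Matching Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MOCA-UCB, the decentralized algorithm of Wang, Guo, Yin and Li, lets $N$ agents learn a stable matching to $K$ arms with capacities $c_1,\dots,c_K$. For fixed $K$ and a fixed delay probability $\lambda$, its known regret bound is $e^{O(N^5)}\log^2T/\Delta^2$, and its authors ask whether the regret depends on the capacities. We answer this question for fixed $K$ and fixed $\lambda<1/2$, up to a factor $\log N$ in the exponent. The deciding quantity is

$$\gamma=\max\Big\{0,\ \max_{j\ne k}\min\{c_j,\;c_k,\;N-c_j-c_k\}\Big\}.$$

For every capacity vector with $\gamma$ above a constant, we construct a market with a polynomially small gap $\Delta$ in which the total regret is asymptotically at least $e^{\Omega(\gamma)}\log T/\Delta^2$. Conversely, for every fixed $\lambda\in(0,1)$, the regret is at most $N^{O(\gamma+1)}\log T/\Delta^2$ if the nonzero reward variances are bounded below. It is at most $e^{O(N)}\log T/\Delta^2$ without that assumption. Hence, for fixed $K\ge3$ and $\lambda<1/2$, the exponent $N^5$ can be improved to order $N$ and no further.

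## KEYWORDS

matching markets, multi-armed bandit, many-to-one setting, lower bounds

## 1 INTRODUCTION

On a platform for short-term work, a few employers may each hire many workers, who discover by experience which employer suits them. Wang, Guo, Yin and Li [15] model this as bandit learning in a many-to-one matching market, with workers as agents and employers as arms. In their decentralized algorithm, MOCA-UCB, an agent repeats her last application with probability $\lambda$. Otherwise she applies to the arm of highest upper confidence bound among those that would have accepted her in the last round.

The regret bound in [15] has order $N^5K^2\kappa^{-N^4}\log^2T/\Delta^2$, where $\kappa=(1-\lambda)\lambda^{N-1}$. Its proof splits each arm into single seats, so the capacities disappear from the result. Section 5.2 of [15] closes by asking whether the regret depends on the total capacity and on the individual capacities.

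We show that the worst case is governed by the number $\gamma$ defined in the abstract. This number is large when two arms both have many seats and, together, still leave many agents out. Fix $K$ and $\lambda$.

- **Lower bound (Theorem 4.1).** Let $\lambda<1/2$ and $\Delta\le(NK)^{-3}$. Every capacity vector with $\gamma$ above a constant admits a market whose total regret is at least $e^{\Omega(\gamma)}\log T/\Delta^2$ for large $T$. The market has deterministic rewards and a unique stable matching.
- **Upper bounds (Theorem 5.1).** For every $\lambda\in(0,1)$, the regret is at most $e^{O(N)}\log T/\Delta^2$. If the nonzero reward variances are bounded below, it is also at most $N^{O(\gamma+1)}\log T/\Delta^2$.

Under these assumptions, capacities $(N/3,N/3,N/3)$ allow regret exponential in $N$. Capacities $(1,N/2-1,N/2)$, which have the same total, guarantee polynomial regret.

In our construction, one exploratory pull opens a seat, and a crowd rushes toward it. The rush opens seats at a second arm, and the crowd then swings between the two arms for exponentially many rounds. The upper bound shows that no trap is much deeper: from any state, agents who know their preferences reach stability with constant probability once $O((\gamma+1)\log N)$ of their delay decisions are prescribed.

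## 2 RELATED WORK

**Centralized.** Liu, Mania and Jordan [10] give the first stable regret bounds for one-to-one markets, and [15] extends them to arms with capacities. Information-theoretic lower bounds include the $\Omega(N\log T/\Delta^2)$ bound of Sankararaman et al. [14] and the exact frontiers of Xu et al. [16] for serial dictatorships. They measure the cost of necessary exploration, which is polynomial in the market size.

**Decentralized.** MOCA-UCB extends the CA-UCB algorithm of Liu et al. [11], whose bound also contains $\kappa^{-N^4}\log^2T$. So does the bound for its Thompson sampling version [9]. On the basis of simulations, [11] attributes the exponential factor to the analysis. Algorithms with coordinated phases avoid this factor [3, 8]. In particular, Kong and Li [8] obtain polynomial agent-optimal regret in many-to-one markets. Our lower bound therefore concerns MOCA-UCB, and not the learning problem itself. We know of no published bound for this algorithm that depends on the capacities.

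**Paths to stability.** Random resolution of blocking pairs reaches stability [1, 12], but it can take exponential time in one-to-one markets [2]. Hoefer [7] proves exponential bounds for concurrent dynamics under locality constraints. Rudov [13] shows that a small perturbation of a stable matching can take exponentially long to repair. Both sides of the market grow in these results.

We borrow several ideas. Example 1 of [11] has two agents alternating between two arms when $\lambda=0$, and delays were introduced to break such cycles. Our oscillation is a large-capacity version that survives the delays. Its priorities form a replicated Ergin cycle [5]. Our settled states are a form of quasi-stable matchings [4], and reaching one before running deferred acceptance follows the two-phase argument of [2].

## 3 PROBLEM SETTING

### 3.1 Preliminaries

There are $N\ge2$ agents and $K\ge2$ arms. Arm $j$ has a strict ranking of the agents and a capacity $c_j\ge1$. As in [15], $N\le\sum_jc_j$. Agent $i$ ranks the arms by distinct means $\mu_{i,j}$, and

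$$\Delta=\min_{i}\min_{j\ne k}|\mu_{i,j}-\mu_{i,k}|.$$

A *state* $x$ gives the arm $x(i)$ that each agent attempts, and we say that $i$ is *at* $x(i)$. The *load* of an arm is the number of agents at it. Arm $j$ is *full* if its load is at least $c_j$. It accepts the $c_j$ highest-ranked agents at it, or all of them if there are fewer. The others are rejected, which is a *collision*.

Arm $j$ is *plausible* for $i$ if fewer than $c_j$ agents at $j$ outrank $i$. In particular, an arm with a vacancy is plausible for everyone. The pseudocode in [15] does not mention vacancies, but its Section 7.2 does, and without them an empty arm would stay empty forever.

Every agent has a plausible arm, and she is accepted exactly when her current arm is plausible. A state is a stable matching exactly when every agent is at her best plausible arm. We use two immediate facts throughout.

- **(F1)** If $j$ is plausible for $i$, it is plausible for everyone who outranks $i$ at $j$. If $i$ attempts $j$ next and nobody who outranks her enters $j$, she is accepted.
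- **(F2)** If no accepted agent leaves $j$ in a round, then $j$ does not become plausible for any additional agent.

### 3.2 Online Setting

An agent $i$ accepted by $j$ receives an independent reward in $[0,1]$ from a fixed distribution with mean $\mu_{i,j}$. A rejected agent receives zero. Let $n_{t,i,j}$ and $\hat\mu_{t,i,j}$ be the number and the average of the samples that $i$ has from $j$ before round $t$. Her index is

$$u_{t,i,j}=\hat\mu_{t,i,j}+\sqrt{\frac{3\log t}{2n_{t,i,j}}},$$

and it is infinite if there are no samples. Ties are broken in a fixed order.

In round 1, every agent picks a uniformly random arm. In round $t\ge2$, her *target* is the arm of highest index that is plausible for her in $x_{t-1}$. She tosses an independent coin. With probability $\lambda$ she *sleeps* and stays where she is. With probability $\varepsilon=1-\lambda$ she *wakes* and attempts her target.

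A target is *wrong* if it is not the agent's best plausible arm. An *error* occurs when an agent wakes with a wrong target and is accepted. Every move out of a stable state has a wrong target, and by (F1) the highest-ranked entrant to an arm is accepted. Hence **a stable state can be left only through an error**.

The agent-pessimal regret $\underline R_{T,i}$ is $T$ times the mean of the worst stable arm of $i$, minus her expected reward over $T$ rounds. Write $R_T=\sum_i\underline R_{T,i}$, and let $U_T$ count the unstable rounds up to $T$. Then $\underline R_{T,i}\le\mathbb E U_T$ and $R_T\le N\,\mathbb EU_T$.

## 4 LOWER BOUND

**Theorem 4.1.** *Let $0<\lambda<1/2$ and $\theta=(1-\lambda)(1-2\lambda)$. There is $\gamma_0=\gamma_0(\lambda)$ with the following property. Take any $N$, $K$ and capacities with $\sum_jc_j\ge N$ and $\gamma\ge\gamma_0$, and any $0<\Delta\le(NK)^{-3}$. There is a market with these capacities, minimum gap $\Delta$, deterministic rewards and a unique stable matching, in which MOCA-UCB satisfies*

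$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ \ge\ \frac{e^{\theta^2\gamma/5}}{\Delta^2}.$$

Since the stable matching is unique, the bound also holds for agent-optimal regret.

### 4.1 Construction

Label the arms so that arms 1 and 2 attain the maximum defining $\gamma$. Put $h=\lfloor(\gamma-1)/2\rfloor$.

There are two groups $G_1,G_2$ of $3h$ agents each. Members of $G_1$ rank arm 1 first and arm 2 second. Members of $G_2$ rank arm 2 first and arm 1 second.

The other $N-6h$ agents are *anchors*. For $j=1,2$, exactly $c_j-2h\ge1$ anchors have favorite arm $j$. The remaining $N-c_1-c_2-2h$ anchors have favorites among the other arms, with at most $c_j$ of them favoring arm $j$. This leaves at least $2h$ seats on those arms. Label them so that arm 3 has such a seat.

One anchor, the *scout*, ranks arm 1 first and arm 3 second. All unspecified agent preferences are arbitrary.

Fix a master list consisting of the scout, the other anchors, $G_1$ and $G_2$, in this order. Every arm uses this list, except that arm 1 puts $G_2$ before $G_1$.

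Let $\delta=1/(32N^2K^2)$. Each agent's $k$-th choice pays exactly $1-(k-1)\delta$, except that arm 3 pays the scout $1-\Delta$. For large $\gamma_0$ we have $\Delta\le\delta$, so the minimum gap is $\Delta$.

**Lemma 4.2.** *There is a unique stable matching $m^*$. In it, each anchor has her favorite arm, arm 1 holds the top $2h$ members of $G_2$, and arm 2 holds the top $2h$ members of $G_1$.*

*Proof.* A stable matching exists [6]. Induction along the master list shows that it gives the anchors their favorites. Arms 1 and 2 then have $2h$ seats each for the groups, and these seats are filled.

Suppose a member of $G_1$ is at arm 1. Then every member of $G_2$ is at arm 1 or 2, since otherwise she would block with arm 1. So $G_1$ holds at most $h$ of these seats, and some member of $G_1$ is at neither arm. She does not block with arm 2, so arm 2 holds no member of $G_2$. Thus all $3h$ members of $G_2$ are at arm 1, which is impossible.

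By symmetry, no member of $G_2$ is at arm 2. Stability now selects the top $2h$ members of each group. The other members take the remaining seats in the order of the master list. □

### 4.2 Regret Analysis

In this subsection the market is fixed, and asymptotic notation refers to time. Put

$$\Lambda_t=\frac{3\log t}{2\Delta^2},\qquad \ell=\lfloor e^{\theta^2h/2}\rfloor .$$

Call an error of the scout at arm 3 a *probe*, and call every other error *ordinary*.

With deterministic rewards, the confidence bonus of a wrong target is at least its gap to the best plausible arm. Each error adds a sample of that target. Thus there are at most $\Lambda_T+1$ probes up to time $T$. Since $N\ge\gamma_0$, for large $\gamma_0$ and $T$ the number of ordinary errors is at most

$$NK\Big(1+\frac{\Delta^2}{\delta^2}\Lambda_T\Big)\le NK+\frac{1024}{NK}\Lambda_T\le\frac{\lambda\Lambda_T}{100}.\tag{1}$$

We first show that probes are numerous and far apart.

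**Lemma 4.3.** *Almost surely, for all large $t$, there are at least $\Lambda_t/2$ probes up to time $t$, and a probe in round $t$ is followed by no other probe before time $te^{\Delta^2/3}$.*

*Proof.* Every arm always accepts the scout. By the Borel–Cantelli lemma, for large $t$ she has never slept for $\log^2t$ consecutive rounds before $t$. She makes $O(\log t)$ errors, so she spends $O(\log^3t)$ rounds away from arm 1. Her index for arm 1 is therefore $1+O(\sqrt{\log t/t})$.

Let $n(t)$ be her number of samples of arm 3 before round $t$. Its index is $1-\Delta+\Delta\sqrt{\Lambda_t/n(t)}$. We claim that

$$n(t)\ge\Lambda_t-\tfrac12\quad\text{for all large }t.\tag{2}$$

If this fails at a large $t$, then $n(t')\le\Lambda_{t'}-1/4$ throughout $[t-\sqrt t,t]$. On this interval the index of arm 3 is $1+\Omega(1/\log t)$, which exceeds that of arm 1. Each of her $\Omega(\sqrt t/\log^2t)$ awakenings in the interval is then an error, a contradiction.

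By (2), she has at least $\Lambda_t+1/2$ samples after a probe in round $t$. Another probe in round $t'$ requires $n(t')\le\Lambda_{t'}$, so $t'\ge te^{\Delta^2/3}$.

Finally, the times from a probe to her next awakening are independent geometric variables with mean $1/\varepsilon<2$. Apart from her initial stay, they account for all her samples of arm 3. The strong law and (2) give the stated number of probes. □

A *trial* starts in round $t$ if $x_{t-1}=m^*$ and the scout's target in round $t$ is arm 3. It ends in the first round $t'\ge t$ with $x_{t'}=m^*$. Different trials occupy disjoint sets of rounds.

A trial *succeeds* if its first $\ell+1$ rounds, or all its rounds if it is shorter, contain one of the following:

- an ordinary error;
- two probes;
- $\ell$ rounds with a collision.

The first two outcomes are scarce by (1) and Lemma 4.3. Including them lets us avoid any assumption that the agents have finished learning.

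**Lemma 4.4.** *Given the history at its start, a trial succeeds with probability at least $\lambda/8$.*

*Proof.* Number the rounds of the trial $r=0,1,\dots$. Suppose first that an agent other than the scout has a wrong target in round 0. Among the non-scouts who wrongly target that arm, take the highest-ranked. With probability $\lambda\varepsilon\ge\lambda/2$, she wakes and the scout sleeps. By (F1), this gives an ordinary error.

Assume from now on that only the scout has a wrong target in round 0.

*An auxiliary process.* Let $o_r=1$ for even $r$ and $o_r=2$ for odd $r$. Place the group members according to $m^*$ in round 0. In each round $r\ge1$, use the agents' actual coins, and send every group member who wakes to $o_{r-1}$. Members move independently in this process.

Let $L_r$ count the group members at $o_r$ in round $r$. Let $H_r$ count the members of $G_{o_r}$ at $o_{r+1}$ in round $r$. Then $L_0=H_0=2h$, $H_1\ge2h$ and $\mathbb EL_1=2\lambda h$. Following a member for two rounds gives

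$$\mathbb EL_{r+2}=6h\lambda\varepsilon+\lambda^2\,\mathbb EL_r,\qquad \mathbb EH_{r+2}=3h\varepsilon+\lambda^2\,\mathbb EH_r .$$

We have $6\lambda\varepsilon+2\lambda^2=2-2\theta$ and $3\varepsilon+2\lambda^2=2+\theta$. By induction,

$$\mathbb EL_r\le(2-2\theta)h\quad(r\ge1),\qquad \mathbb EH_r\ge(2+\theta)h\quad(r\ge2).$$

By Hoeffding's inequality, the condition

$$L_r<2h\le H_r\tag{3}$$

holds for all $1\le r\le\ell$ with probability at least $1-2\ell e^{-2\theta^2h/3}$. For large $\gamma_0$, this is at least $1/2$.

Let $\mathcal E_0$ be the event that the scout wakes in round 0. For $r\ge1$, let $\mathcal E_r$ be the event that she wakes in rounds 0 and 1 and that (3) holds in rounds $1,\dots,r$. These events decrease in $r$, and $\mathbb P(\mathcal E_\ell)\ge\varepsilon^2/2$.

*Comparison with MOCA-UCB.* Suppose that $\mathcal E_r$ holds and that no target in rounds $1,\dots,r$ is wrong. We show by induction that the group members follow the auxiliary process through round $r$, and that afterwards

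$$\text{each member's best plausible arm is }o_r,\text{ and each anchor's is her favorite.}\tag{4}$$

The anchors are at their favorites, except that the scout uses a spare seat of arm 3 in round 0. Arm $o_r$ has a vacancy: in round 0 because the scout is away, and later because $L_r<2h$. Since $H_r\ge2h$, arm $o_{r+1}$ is filled by its anchors and members of $G_{o_r}$, all of whom outrank $G_{o_{r+1}}$ there. Hence $o_r$ is the favorite of one group and the best plausible arm of the other. This proves (4), which in turn gives the agreement in the next round.

In each of these rounds arm $o_r$ has a vacancy, so the trial has not ended. The $4h$ members who started at arms 1 and 2 remain at these two arms. For $r\ge1$, more than $2h$ of them are thus at $o_{r+1}$, and there is a collision.

*The first wrong target.* Suppose that $\mathcal E_r$ holds and that the first wrong target after round 0 appears in round $r+1\le\ell$. Choose a wrongly targeted arm $j$ and the highest-ranked agent who wrongly targets it.

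If $j\ne o_r$, then by (4) nobody enters $j$ with a correct target. If $j=o_r$, the chosen agent is an anchor, and only the $c_j-2h$ anchors who favor $j$ can outrank her there. In either case she is accepted if she wakes. So, with conditional probability at least $\varepsilon$, there is an ordinary error or a second probe.

If no wrong target appears in rounds $1,\dots,\ell$, then $\mathcal E_\ell$ gives $\ell$ collision rounds. Summing over the possible times of the first wrong target, the trial succeeds with probability at least $\varepsilon\,\mathbb P(\mathcal E_\ell)\ge1/16\ge\lambda/8$. □

An unstable state can give some agents more than their stable reward. The next lemma shows that these gains cannot offset the collisions. Let $V_T$ count the rounds up to $T$ with a collision.

**Lemma 4.5.** *For large $T$, $R_T\ge\frac34\,\mathbb EV_T-\frac14(\Lambda_T+1)$.*

*Proof.* All means lie in $[1-K\delta,1]$, and stable rounds contribute no regret. Therefore

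$$R_T\ge\mathbb EV_T-NK\delta\,\mathbb EU_T .$$

Call a round *irregular* if it contains an error, contains a collision, or directly follows a round with a collision. For large $T$, the number $I$ of irregular rounds up to $T$ is at most $2V_T+2\Lambda_T$.

In any other round, every move takes an agent to an arm she prefers. So a stretch without irregular rounds contains at most $NK$ moves.

After an unstable state, fix an agent who is not at her best plausible arm. She wakes with probability $\varepsilon>1/2$, and then the round is irregular or contains a move. Hence

$$\tfrac12\,\mathbb EU_{T-1}\le\mathbb E\big[I+NK(I+1)\big],$$

which gives $\mathbb EU_T\le4NK\,\mathbb E[I+2]$. Since $4N^2K^2\delta=1/8$, the claim follows. □

*Proof of Theorem 4.1.* Theorem 5.1(i), proved independently below, gives $\mathbb EU_T=O(\log T)$. By Markov's inequality and the Borel–Cantelli lemma along powers of two, almost surely $U_t\le\sqrt t$ for all large $t$.

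By Lemma 4.3, there is then a stable round strictly between any two consecutive, sufficiently late probes. The later probe starts a trial unless the market left $m^*$ in between, and that requires an ordinary error. By (1), at least $0.45\Lambda_T$ trials start by time $T$, for all large $T$.

Lemma 4.4 and the strong law for bounded martingale differences show that eventually at least $\lambda\Lambda_T/20$ of them succeed. At most one is unfinished at time $T$. Of the others, at most $\lambda\Lambda_T/100$ contain an ordinary error, and only finitely many contain two probes within $\ell+1$ rounds. Thus, almost surely, $V_T\ge\lambda\ell\Lambda_T/30$ for all large $T$.

Fatou's lemma and Lemma 4.5 now give

$$\liminf_{T\to\infty}\frac{R_T}{\Lambda_T}\ge\frac{\lambda\ell}{40}-\frac14 .$$

Since $h\ge\gamma/2-1$, the right side exceeds $e^{\theta^2\gamma/5}$ when $\gamma_0$ is large. □

## 5 UPPER BOUNDS

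In this section, constants in $O(\cdot)$ depend only on $\lambda$. Let $v$ be the smallest positive variance of a reward distribution, with $v=1$ if all rewards are deterministic.

**Theorem 5.1.** *For every $\lambda\in(0,1)$, every market and every $T\ge3$, MOCA-UCB satisfies*

$$\text{(i)}\quad \mathbb EU_T\le e^{O(NK)}\,\frac{\log T}{\Delta^2},\qquad\qquad \text{(ii)}\quad \mathbb EU_T\le (NK)^{O(K^3(\gamma+1))}\,\frac{\log T}{v^4\Delta^2}.$$

*The same bounds hold for each $\underline R_{T,i}$ and for $R_T$.*

We first study the *informed dynamics*, in which every target is the agent's best plausible arm.

**Proposition 5.2.** *For all strict preferences and every initial state, the informed dynamics is stable after $w=O(NK^2)$ rounds with probability at least*

$$q=\exp\Big(-O\big(\min\{NK,\ K^3(\gamma+1)\log(NK)\}\big)\Big).$$

### 5.1 Informed Agents

An agent is *restless* if she is not at her best plausible arm. She is *blocking* if she is restless and accepted. A state is *settled* if no agent is blocking.

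**Lemma 5.3.** *In a round in which no accepted agent moves, no set of plausible arms grows and no agent becomes blocking. From a settled state, stability is reached within $\lceil2NK/\varepsilon\rceil$ rounds with probability at least $1/2$.*

*Proof.* The first claim is (F2). An agent accepted after such a round has either just chosen her best plausible arm or was already accepted at the same arm. So she has not become blocking.

A settled state therefore stays settled. Every later move leaves an arm that will never again be plausible for the mover, so there are at most $NK$ moves. Each unstable state is followed by a move with probability at least $\varepsilon$. Markov's inequality finishes the proof. □

It remains to reach a settled state. A *schedule* selects some agents in each round, based on the past. It observes the coins of the other agents and then sets the coins of the selected ones. Its *cost* is the largest total number of coins that it sets.

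Put $\beta=\min\{\lambda,\varepsilon\}$. If a schedule of cost $B$ reaches a settled state by a given time with probability $p$, then the uncontrolled dynamics does so with probability at least $p\beta^B$. This follows by comparing the two probabilities of each successful sequence of coins.

Start a clock at a state $x_0$. A pair $(i,j)$ is *new at time $t$* if $j$ is plausible for $i$ in $x_t$ but in none of $x_0,\dots,x_{t-1}$.

**Lemma 5.4.** *If every agent wakes at least once in rounds $1,\dots,t_1$, then at most $K$ times $t\ge t_1$ have a new pair.*

*Proof.* Let $(i,j)$ be new at time $t\ge t_1$. Every agent now at $j$ chose it from an earlier state in which it was plausible for her and not for $i$. By (F1), all these agents outrank $i$. Since $j$ is now plausible for $i$, it has a vacancy. It is thus plausible for everyone, and it belongs to no later new pair. □

We say that an agent *climbs* if she wakes in round 1 and afterwards wakes exactly when she has a plausible arm better than her current one. At each time $t\ge1$, she is at the best arm that was plausible for her before $t$. She can therefore have a better plausible arm only at a time with a new pair.

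By Lemma 5.4,

$$\text{if all agents climb, one of }x_1,\dots,x_{K+1}\text{ is settled.}\tag{5}$$

This schedule costs at most $N(K+1)$, which proves Proposition 5.2 with exponent $O(NK)$. To produce the same states, it suffices to set the coins of the restless agents, since the other coins have no effect.

### 5.2 Dependence on the Capacities

Put $g=\gamma+1$ and $s=Kg$. Call arm $j$ *small* if $c_j\le\gamma$, and *large* otherwise. The small arms have at most $s$ seats in total. By the definition of $\gamma$,

$$c_j+c_k\ge N-\gamma\quad\text{for any two large arms }j\ne k.\tag{6}$$

Add $2s$ seats to every large arm, and fix a stable matching $\nu$ of this enlarged market. We use $\nu$ only as a reference: acceptance, plausibility and fullness still refer to the true capacities. An arm is *$\nu$-full* if $\nu$ fills it in the enlarged market. By (6), at most one large arm is $\nu$-full, and we call it $j^*$ if it exists. Stability of $\nu$ says that

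$$\text{if }i\text{ prefers }j\text{ to }\nu(i),\text{ then }j\text{ is }\nu\text{-full and all of }\nu^{-1}(j)\text{ outrank }i\text{ at }j.\tag{7}$$

Let $A$ be the set of agents whom $\nu$ assigns to small arms, so $|A|\le s$. In a given state, define:

- $E$, the set of agents $i$ for whom $\nu(i)$ is not plausible;
- $Y$, the set of agents $i$ who are at a large arm that they like less than $\nu(i)$;
- $y=|Y|$, and $y_j$, the number of members of $Y$ at arm $j$.

**Lemma 5.5.** *For a large arm $j$, the set $E\cap\nu^{-1}(j)$ consists of the lowest-ranked members of $\nu^{-1}(j)$ and has size at most $y_j+2s$. It is empty if $j$ is not full.*

*Proof.* Only the size bound needs proof. Suppose the set has size $e>0$, and let $i$ be its highest-ranked member. At least $c_j$ agents at $j$ outrank $i$. At most $c_j+2s-e$ of them belong to $\nu^{-1}(j)$. By (7), the others belong to $Y$. Hence $c_j\le c_j+2s-e+y_j$. □

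We build the schedule from three successive parts. Each part gives up if it has not succeeded within its allotted rounds.

**Lemma 5.6.** *From any state, a schedule with $O(K+\log N)$ rounds and cost $O(g(K+\log N))$ reaches, with probability at least $1/2$, a state that is settled or satisfies $y+|E|=O(s)$.*

*Proof.* If there is no large arm, then $N\le s$ and there is nothing to prove. Call a state *tight* if two large arms are full. Call it *busy* if some large arm has at least $2g$ restless agents at it.

By (6), in a tight state every large arm $j$ has load in $[0,\gamma]\cup[c_j,c_j+\gamma]$. This allows at most $2g$ values. In a busy state, select $2g$ restless agents at one large arm. Whatever the other coins are, the schedule can give this arm any of $2g+1$ different loads. So, at cost $2g$, it can ensure that the state after a busy state is not tight.

A state that is tight and not busy has fewer than $5g$ restless agents. While the state is of this kind, let all agents climb. By (5), within $K+1$ rounds the state is settled, busy or not tight. Using at most one more round, we obtain a state that is settled or not tight.

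Suppose it is not tight. As long as the state is busy, keep the next state from being tight, for at most $O(\log N)$ rounds. In each state, let $f$ be the full large arm, or any large arm if none is full. Lemma 5.5 gives

$$E\subseteq A\cup\nu^{-1}(f),\qquad |E|\le y_f+3s.\tag{8}$$

*If a state that is not busy occurs,* stop there. A member of $Y$ who is not restless belongs to $E$. If she is also at $f$, she belongs to $A$. Thus $y_f\le2g+s$, $|E|=O(s)$ and $y\le2gK+|E|=O(s)$.

*While the state is busy,* we show that $y$ contracts. Consider a member of $Y$ after one more round who is neither selected nor in $A$. Either she was in $Y$ and slept, or she was in $E\cap\nu^{-1}(f)$ and woke. In the second case she is not now at $f$. With primes denoting the next state,

$$y'_f\le P+O(s),\qquad y'-y'_f\le Q+O(s),$$

where $P$ and $Q$ are each a sum of independent indicators, and

$$\mathbb EP\le\lambda y_f,\qquad \mathbb EQ\le\lambda(y-y_f)+\varepsilon y_f+2s .$$

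Put $\hat y=\max_jy_j$. Adding the two bounds gives

$$\mathbb Ey'\le\lambda y+\varepsilon\hat y+O(s).$$

Both $P$ and $Q$ have mean at most $(1-\beta)y+2s$ and variance at most their mean. Therefore

$$\mathbb E\hat y'\le\mathbb E\max\{P,Q\}+O(s)\le(1-\beta)y+2\sqrt{y+2s}+O(s)\le(1-\beta/2)y+O(s).$$

For $\psi=y+\varepsilon(1+\beta/2)\hat y$, we obtain

$$\mathbb E\psi'\le(1-\varepsilon\beta^2/4)y+\varepsilon\hat y+O(s)\le(1-\zeta)\psi+O(s),$$

with $\zeta=\zeta(\lambda)>0$. Define $\psi$ to be zero once we have stopped. Initially $\psi\le3N$, so its expectation is $O(s)$ after $O(\log N)$ rounds. Markov's inequality and (8) complete the proof. □

**Lemma 5.7.** *Suppose $y+|E|=O(s)$. A schedule with $O(K\log(NK))$ rounds and cost $O(K^2s\log(NK))$ reaches, with probability at least $1/2$, a state in which*

$$\text{every blocking agent }i\text{ is outside }A\text{ and at a small arm that she prefers to }\nu(i).\tag{9}$$

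*Proof.* Restart the clock, and let $E_0,Y_0$ be the initial values of $E,Y$. Let $Z$ consist of $A\cup E_0\cup Y_0$ and, for each large arm $j$, the lowest $|E_0|+2s$ members of $\nu^{-1}(j)$, or all of them if there are fewer. Then $|Z|=O(Ks)$.

Let the agents in $Z$ climb. Divide time into blocks of $b=O(\log(NK))$ rounds. After the first block, also keep asleep every agent outside $Z$ who is currently accepted at a small arm. We use at most $3K+3$ blocks, so the cost is as stated.

Imagine that a coin is drawn for every agent, even when the schedule overrides it. Choose $b$ so that, with probability at least $1/2$, every agent draws "wake" at least once in every block. Assume that this happens.

*Agents outside $Z$ always have $\nu(i)$ plausible.* This holds at time 0. Suppose it holds before time $t\ge1$. Agents outside $Z$ were not in $Y_0$, and every arm they have chosen is at least as good as $\nu(i)$. Agents in $Z\setminus E_0$ are also at such arms, because they climb. Thus $Y\subseteq E_0$ at time $t$. Lemma 5.5 then gives $E\subseteq Z$ at time $t$.

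In particular, from time $b$ on, every agent $i\notin Z$ is at an arm at least as good as $\nu(i)$. By (7), any arm that she prefers to her current one is small or is $j^*$.

*An interval without new pairs.* By Lemma 5.4, at most $K$ times $t\ge b$ have a new pair. Consider the $K+1$ disjoint intervals $[u,u+2b]$ with $u=(3k+1)b$ and $0\le k\le K$. One of them has no new pair. Stop at the end of the first such interval.

During this interval, no agent in $Z$ moves or has a better plausible arm. Hence no accepted agent leaves a small arm, and by (F2) no small arm becomes plausible for an additional agent.

An agent outside $Z$ who is at a large arm at a time $t\ge u+b$ has woken since time $u$. Indeed, had she stayed there throughout, her coins would not have been overridden. So no small arm that she prefers is plausible at time $t$. Consequently, no accepted agent leaves $j^*$ after time $u+b$, and (F2) applies to $j^*$ from then on.

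Likewise, an agent outside $Z$ who is at a large arm at time $u+2b$ has woken since time $u+b$. She therefore has no better plausible arm at all.

Every blocking agent is thus outside $Z$ and at a small arm. Her arm under $\nu$ is large, so she strictly prefers her current arm. This is (9). □

**Lemma 5.8.** *From a state satisfying (9), a schedule with $O(Ks+K\log(NK))$ rounds and cost $O(Ks\log(NK))$ reaches a settled state with probability at least $1/2$.*

*Proof.* Keep all blocking agents asleep. There are at most $s$ of them. By Lemma 5.3, sets of plausible arms only shrink and no agent becomes blocking, so (9) continues to hold.

Call a $\nu$-full arm $j$ *open* if it is plausible for some agent ranked below all of $\nu^{-1}(j)$. An arm that is not open never becomes open. An open arm $j$ is plausible for all of $\nu^{-1}(j)$. By (7), if an agent $i$ is accepted at an arm that she prefers to $\nu(i)$, that arm is open.

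*First, wait until $j^*$ is not open,* if it exists. While it is open, fewer than $c_{j^*}$ members of $\nu^{-1}(j^*)$ are at it. They are accepted and stay. The number $r$ of members elsewhere therefore exceeds $2s$.

Any of these $r$ agents who is accepted is either blocking or at an arm she prefers to $j^*$. In both cases she is at a small arm. So at least $r-s\ge r/2$ of them are rejected.

Let $\Phi$ be the sum, over these $r$ agents, of the number of plausible arms other than the current arm. Then $1\le\Phi\le Kr$. No term increases, and each rejected agent who wakes lowers $\Phi$ by at least one. While $j^*$ is open, $\Phi$ thus contracts in expectation by the factor $1-\varepsilon/(2K)$. After $O(K\log(NK))$ rounds, $j^*$ is still open with probability at most $1/2$.

*Next, also wake every rejected agent of $A$,* for as long as a blocking agent remains. Let $S$ be the current set of open arms, all of which are small.

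An agent $i\in\nu^{-1}(S)$ belongs to $A$, is not blocking, and has $\nu(i)$ plausible. If she is accepted, she is therefore accepted at an arm of $S$. By (9), every blocking agent is also accepted at an arm of $S$, and is not in $\nu^{-1}(S)$. The arms of $S$ have exactly $|\nu^{-1}(S)|$ seats. Hence

$$\#\{\text{blocking agents}\}\le\#\{\text{rejected agents of }A\}.$$

A rejected agent who wakes leaves an arm that is never again plausible for her. So there are at most $Ks$ such awakenings in $A$. This last step ends within $Ks$ rounds and costs at most $2Ks$. □

*Proof of Proposition 5.2.* The three schedules together reach a settled state with probability at least $1/8$. Their cost is $O(K^3g\log(NK))$. Since $g\le N$, they use $O(NK^2)$ rounds. Comparison with the uncontrolled dynamics and Lemma 5.3 give the second exponent. The first was obtained from (5). □

### 5.3 Regret Analysis

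Fix an integer $n_0>6\log T/\Delta^2$. Call a round *exceptional* if either of the following occurs:

- an empirical mean used in the round differs from its true mean by more than its confidence bonus;
- an agent is accepted at an arm of which she had fewer than $n_0$ samples.

By Hoeffding's inequality and a union bound over sample counts, the first event has probability at most $2NK/t^2$ in round $t$. The expected number of exceptional rounds up to $T$ is thus at most $NK(n_0+4)$.

When the confidence bounds hold, every index is at least the true mean. An arm with at least $n_0$ samples then has index below its mean plus $\Delta$, so its index is below that of every better arm. It follows that every error occurs in an exceptional round.

A *reset* is a round that is stable or exceptional. Round 1 is exceptional, and stability is lost only through errors. So every unstable round is exceptional or lies between an exceptional round and the next reset.

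Suppose that, from any history, the next reset or the horizon is reached within $M$ rounds with probability at least $p$. Then

$$\mathbb EU_T\le NK(n_0+4)\,\frac Mp.\tag{10}$$

*Proof of Theorem 5.1(i).* Take the smallest admissible $n_0$. MOCA-UCB agrees with the informed dynamics until some target is wrong. With probability at least $q$, stability or a wrong target therefore appears within $w$ rounds. In the second case, with probability at least $\beta^N$, one agent with a wrong target wakes and all others sleep. This produces an error. Apply (10) with $M=w+1$ and $p=q\beta^N$. □

For part (ii), we cannot afford the factor $\beta^N$. Instead, we apply Proposition 5.2 to the rankings given by the indices, after showing that these rankings seldom change. A *flip* is a change in the order of two indices of one agent between consecutive rounds.

**Lemma 5.9.** *Let $n_0=\lceil7M\log T/\Delta^2\rceil$. From any history, the expected number of flips in the next $M$ rounds, before the next reset and the horizon, is at most $200NK^2\sqrt M/v$.*

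*Proof.* Fix an agent and two arms $j,k$. Before the reset, arms with fewer than $n_0$ samples are not sampled.

If both arms have at least $n_0$ samples, their indices are in the true order. If both have fewer, each index is infinite or a fixed affine function of $\sqrt{\log t}$, so there is at most one flip.

In the remaining case, let $j$ have fewer than $n_0$ samples, and let $k$ initially have $n\ge n_0\ge M$ samples. We may assume that $j$ has a sample, since otherwise its index stays infinite. Omitting the agent from the notation, put

$$X_t=n\hat\mu_{t,k},\qquad W_t=n\Big(\hat\mu_{t,j}+\sqrt{\tfrac32\log t}\,\big(n_{t,j}^{-1/2}-n_{t,k}^{-1/2}\big)\Big).$$

The order of the two indices is determined by the sign of $X_t-W_t$, and $W_t$ is nondecreasing. If the reward of $k$ is deterministic, there is at most one flip.

Otherwise, each sample of $k$ changes $X_t$ by an increment $d_t$ with

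$$|d_t|\le1,\qquad |\mathbb E[d_t\mid\text{past}]|\le M^{-1/2},\qquad \mathbb E[d_t^2\mid\text{past}]\ge v/4 .$$

Here the past includes the coins of round $t$, which determine whether $k$ is sampled and whether the round is a reset. The bounds follow from the confidence bound and from $n\le n_{t,k}+1\le2n$.

Arm $k$ can overtake $j$ only through a sample taken when $X_t-W_t\in[-1,0]$. Let $\mathcal D$ be the set of rounds with such a sample. There are at most $2|\mathcal D|+1$ flips.

We bound $|\mathcal D|$ by a discrete form of Tanaka's local-time argument. Let $\phi$ be the continuously differentiable convex function that vanishes on $(-\infty,-2]$, has second derivative 1 on $(-2,1)$, and has slope 3 thereafter. Shift time to start at 0, and stop the process at the reset, at the horizon, or after $M$ rounds. With $X^*=\max_tX_t$, we have

$$\sum_t\phi'(X_t-W_t)d_t+\frac12\sum_{t\in\mathcal D}d_t^2\ \le\ \sum_t\big[\phi(X_{t+1}-W_t)-\phi(X_t-W_t)\big]\ \le\ 3(X^*-X_0).$$

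The first inequality is Taylor's formula together with convexity. For the second, regroup the middle sum into two boundary terms and the differences $\phi(X_t-W_{t-1})-\phi(X_t-W_t)$. Since $\phi$ is convex and nondecreasing and $W_t$ is nondecreasing, replacing every $X_t$ with $t\ge1$ by $X^*$ can only increase the sum. It then telescopes to $\phi(X^*-W_0)-\phi(X_0-W_0)$.

Doob's inequality and the drift bound give $\mathbb E[X^*-X_0]\le3\sqrt M$. The first sum on the left has expectation at least $-3\sqrt M$. Therefore $\mathbb E|\mathcal D|\le96\sqrt M/v$. Summing over agents and pairs of arms proves the lemma. □

*Proof of Theorem 5.1(ii).* Let $M$ be the smallest multiple of $w$ that is at least $\big(1600NK^2w/(qv)\big)^2$, and take $n_0$ from Lemma 5.9. Fix a history at least $M$ rounds before the horizon. Divide the next $M$ rounds into windows of length $w$.

In each window, consider the informed dynamics that starts from the same state, uses the same coins, and takes as preferences the index rankings in the window's first round. Call the window *good* if that dynamics is stable at its end. By Proposition 5.2, each window is good with conditional probability at least $q$. Comparison with a binomial variable and Chebyshev's inequality give at least $qM/(2w)$ good windows with probability at least $3/4$.

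A good window contains a flip or a reset. If it contained neither, MOCA-UCB would agree with this informed dynamics. Every agent would finish at her plausible arm of highest index and would have at least $n_0$ samples of it. That arm would be her truly best plausible arm, so the last round would be stable, a contradiction.

By Lemma 5.9 and Markov's inequality, the probability of at least $qM/(2w)$ flips before the reset is at most $1/4$. Hence a reset occurs within $M$ rounds with probability at least $1/2$. Now (10) gives $\mathbb EU_T=O(NKM^2\log T/\Delta^2)$. Substituting $w$ and $q$ proves (ii). □

## 6 CONSEQUENCES

Fix $K\ge3$ and $\lambda<1/2$. Consider markets whose nonzero reward variances are at least a fixed positive constant. For given $N$ and capacities $c$, let $F(N,c)$ be the supremum over these markets of

$$\Delta^2\limsup_{T\to\infty}\frac{R_T}{\log T}.$$

When $\gamma\ge\gamma_0$, Theorems 4.1 and 5.1 give

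$$\Omega(\gamma)\ \le\ \log F(N,c)\ \le\ O\big(\min\{\gamma\log N,\ N\}\big).\tag{11}$$

When $\gamma$ is bounded, $F(N,c)\le N^{O(1)}$.

### 6.1 Effect of the Market Size

Taking $c_1=c_2=\lfloor N/3\rfloor$ gives $\gamma\ge\lfloor N/3\rfloor$. Hence $\sup_cF(N,c)=e^{\Theta(N)}$, and this conclusion needs no variance assumption. In the notation of [15], the worst-case factor $\kappa^{-N^4}\log^2T$ becomes $\kappa^{-\Theta(1)}\log T$.

Three arms suffice for exponential regret. With only two arms, $\gamma=0$, and Theorem 5.1(ii) is polynomial in $N$ and $1/v$ for every fixed $\lambda$.

### 6.2 Effect of the Capacities

The table lists examples with three arms, ignoring rounding.

| Capacities | Total capacity | $\gamma$ | $F(N,c)$ |
|---|---|---|---|
| $(1,\ N/2-1,\ N/2)$ | $N$ | $1$ | at most $N^{O(1)}$ |
| $(\sqrt N,\ N/2-\sqrt N,\ N/2)$ | $N$ | $\sqrt N$ | between $e^{\Omega(\sqrt N)}$ and $e^{O(\sqrt N\log N)}$ |
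| $(N/3,\ N/3,\ N/3)$ | $N$ | $N/3$ | $e^{\Theta(N)}$ |
| $(1,\ 1,\ N)$ | $N+2$ | $1$ | at most $N^{O(1)}$ |
| $(N/3,\ N/3,\ N)$ | $5N/3$ | $N/3$ | $e^{\Theta(N)}$ |
| $(N/2,\ N/2,\ N)$ | $2N$ | $0$ | at most $N^{O(1)}$ |

The first three rows show that the total capacity does not determine the worst-case regret. The last three show that adding seats can raise it from polynomial to exponential, and that adding more can lower it again.

## 7 CONCLUSIONS

### 7.1 Contributions

For a fixed number of arms and $\lambda<1/2$, we have determined how the worst-case regret of MOCA-UCB depends on the capacity vector, up to a logarithmic factor in the exponent. The capacity-dependent upper bound assumes that nonzero reward variances are bounded below. Without that assumption, the worst case over all capacities is $e^{\Theta(N)}\log T/\Delta^2$ for $K\ge3$.

The lower bound uses a feature of many-to-one markets that splitting arms into seats hides. When a large crowd applies to the same arm, the fraction that sleeps is almost exactly $\lambda$. The delays then act as deterministic damping, which for $\lambda<1/2$ is too weak to stop the oscillation.

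### 7.2 What Remains Open

Theorem 4.1 is asymptotic in $T$ and uses polynomially small gaps. It does not cover $\lambda\ge1/2$, where only our upper bounds apply. We do not know whether the factor $\log N$ in (11) or the dependence on $v$ is necessary. The dependence of the exponent on a growing number of arms also remains undetermined.
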